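\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\biboptions{sort&compress,square,comma}
\numberwithin{equation}{section}
\allowdisplaybreaks
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}
\renewcommand{\thelem}{A.\arabic{lem}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\ind}{\mathbf 1}
\newcommand{\M}{\mathcal M_q(A)}

\begin{document}
\begin{frontmatter}

\title{Minimax relative error prediction in the multiplicative single index model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine how well a response can be predicted in product relative error under a single index model with an unknown monotone link and log-concave covariates. If the regression function is bounded away from zero and has bounded mean, the minimax excess risk is of the exact order $\pi_n^{1/2}$, where $\pi_n$ is the probability that a new covariate falls outside the convex hull of the sample. On a $p$-dimensional ball this is $n^{-1/(p+1)}$, against $n^{-1/2}$ for a known index. Rates under higher moments are also obtained. One scale equivariant predictor attains them for all designs. It is not of single index form, and for uniform designs with $p\ge2$ no predictor of that form is uniformly consistent under a bounded mean.
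\end{abstract}

\end{frontmatter}

\section{Introduction}

When a positive response ranges over several orders of magnitude, a prediction is naturally judged by the factor by which it misses. This has led to relative error prediction \cite{Park}, least absolute relative error estimation \cite{Chen10} and least product relative error (LPRE) estimation \cite{Chen16}. Wang, Chen and Wu \cite{WCW} brought the LPRE criterion to the multiplicative single index model
\begin{equation}\label{model}
Y_i=m(X_i)\varepsilon_i,\qquad m(x)=\exp\{g(x^\top\beta)\},\qquad i=1,\dots,n,
\end{equation}
with $X_i\in\mathbb R^p$, positive errors $\varepsilon_i$, and unknown $g$ and $\beta$. A partially linear version is studied in \cite{ZCP}. The loss behind the criterion is
\begin{equation}\label{loss}
\ell(y,z)=\frac{|y-z|}{y}\cdot\frac{|y-z|}{z}=\frac yz+\frac zy-2 .
\end{equation}

The theory for (\ref{model}) concerns estimation with a fixed smooth link. It leaves open the question that motivates combining (\ref{model}) with (\ref{loss}): how small can the expected relative error be made, and does the single index structure protect it from the dimension? When $\log m$ stays in a fixed bounded interval, $\ell$ is equivalent to squared error. One-dimensional rates are then known for smooth links \cite{GL} and for monotone links \cite{BDJ}. Consistency of empirical risk minimization under percentage error is proved in \cite{MAPE}. We know of no minimax rate for (\ref{loss}) when the range is unbounded, which is when relative and absolute errors really differ.

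This paper finds the rate for monotone links, with a moment bound in place of the bound on the range. There are three conclusions. First, the rate is governed by the extrapolation probability
\[
\pi_n=\Pr\big(X_{n+1}\notin\conv\{X_1,\dots,X_n\}\big).
\]
Its exponent can depend on $p$, and not knowing $\beta$ can cost a power of $n$. Second, a two-stage predictor attains the rate without knowing the law of the covariates or of the errors. Third, fitted values $\exp\{\hat g(x^\top\hat\beta)\}$ cannot attain it in general, whatever criterion produces $\hat g$ and $\hat\beta$, even though the model is correct.

Several tools are borrowed. The first stage uses multiscale residual constraints in the manner of \cite{DK} and the leave-one-out bound for separating hyperplanes \cite{Vapnik}. Separate treatment of points that the data leave undecided is the idea of selective classification \cite{EW}. The need to leave the model class has a precedent in multiclass learning \cite{DS}. Our geometric estimates use the Macbeath region method of B\'ar\'any and Larman \cite{BL}. For log-concave laws, cap coverings and the relation between $\pi_n$ and halfspace depth are due to Pafis \cite{P1,P2} and Giannopoulos and Pafis \cite{GP}.

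Section 2 gives the procedure and the main theorems. Section 3 evaluates the rates for standard designs, and Section 4 concludes. Conditions and proofs are in the Appendix.

\section{Methodologies}

Let the observations and a new pair $(X,Y)$ be independent and identically distributed according to (\ref{model}). Under the LPRE condition $E(\varepsilon-\varepsilon^{-1}\mid X)=0$,
\[
E\{\ell(Y,z)-\ell(Y,m(X))\mid X\}=E(\varepsilon\mid X)\,\ell(m(X),z).
\]
Under our conditions the factor $E(\varepsilon\mid X)$ lies between $1$ and a constant. We therefore measure the excess relative error of a predictor $\hat m$ by
\[
R(\hat m,m)=E\,\ell\big(m(X),\hat m(X)\big).
\]
For $q\ge1$ and $A>1$, let $\M$ consist of all $m(x)=\exp\{g(x^\top\beta)\}$ such that $g$ is nondecreasing and
\begin{equation}\label{class}
\{E\,m(X)^q\}^{1/q}\le A\inf_x m(x).
\end{equation}
This condition does not depend on the units of $Y$ or of $X$. Replacing $Y$ by $1/Y$ gives the same theory for functions that are bounded above and may approach zero.

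\subsection{Two-stage prediction procedure}

We describe the procedure for $4n$ observations, split into parts $I_1,\dots,I_4$ of size $n$. If $q>3$, it is run with $q=3$. Put
\[
\nu=n^{1/q},\qquad s=n^{1/30},\qquad [z]_a^b=\max\{a,\min(z,b)\}.
\]
The first part fixes the unit
\begin{equation}\label{unit}
m_0=(eA)^{-1}\Big(\prod_{i\in I_1}Y_i\Big)^{1/n},
\end{equation}
and all responses below have been divided by $m_0$.

The first stage builds a pilot from $I_2$. Let $\mathcal S$ be the family of intersections of two halfspaces, and let $N(S)$ count the points $X_i\in S$ with $i\in I_2$. Take any monotone single index function $\tilde m$ satisfying
\begin{equation}\label{multi}
\Big|\sum_{i\in I_2,\,X_i\in S}\log\frac{Y_i}{\tilde m(X_i)}\Big|\le \{N(S)\log^3n\}^{1/2}\quad\text{for all }S\in\mathcal S,
\end{equation}
and take $\tilde m=1$ if there is none. Next, for $j=0,\dots,30$, let $l_j$ be the affine function with coefficient vector of least Euclidean norm such that, for $i\in I_2$,
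\[
l_j(X_i)\ge1\ \text{ if }Y_i\ge s^{j+1},\qquad l_j(X_i)\le-1\ \text{ if }Y_i\le s^{j-1}.
\]
Take $l_j=0$ if there is none. Let $\bar m(x)$ be the largest $s^j$ with $l_j(x)>0$, or $1$ if there is no such $j$. The pilot is
\begin{equation}\label{pilot}
\check m=\Big[\,[\tilde m]_{\bar m/s^3}^{\bar m s^3}\Big]_1^{\nu}.
\end{equation}
Here $\tilde m$ provides accuracy at most points, and $\bar m$ makes gross errors rare.

The second stage limits the cost of those errors. From $I_3$ compute
\begin{align*}
U(x)&=\min\{y:x\in\conv\{X_i:i\in I_3,\ Y_i\le y\}\},\\
L(x)&=\max\{y:x\in\conv\{X_i:i\in I_3,\ Y_i\ge y\}\},
\end{align*}
with $U=\infty$ and $L=0$ outside the convex hull. Without noise these would be upper and lower bounds for $m(x)$. To allow for noise, set
\[
\hat U=\min(\nu,\nu^{1/4}U^{3/4}),\qquad \hat L=\max(1,L/s),\qquad W=\hat U\,\ind\{\hat U>\nu^{2/5}\hat L\}.
\]
Finally, define
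\begin{equation}\label{final}
H=\min\Big\{\nu,\Big(\nu+\sum_{i\in I_4}W(X_i)\Big)^{1/2}\Big\},\qquad
\hat m=[\check m]_{\hat U/H}^{H\hat L}.
\end{equation}

\noindent\textbf{Remark.} Suppose that $m=1$ except on one of $v$ disjoint unobserved regions of probability $1/n$, where $m=\nu$. Predicting a large value $z$ on all of them costs about $(vz+\nu/z)/n$. If $v\ll\nu$, the best choice is $z=(\nu/v)^{1/2}$, which is far from both possible values of $m$. Formula (\ref{final}) makes this compromise from the data.

\medskip
\noindent\textbf{Algorithm}
\begin{itemize}
\item[] Step 1: Compute $m_0$ from (\ref{unit}) and divide the responses by it.
\item[] Step 2: Compute the pilot (\ref{pilot}).
\item[] Step 3: Compute $\hat m$ from (\ref{final}) and multiply it by $m_0$.
\end{itemize}
The output, still denoted by $\hat m$, is equivariant under rescaling of $Y$. Its only inputs besides the data are $q$ and $A$.

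\subsection{Main theorems}

Define
\[
r_n=\min\big\{n^{1/q-1},\ (n^{1/q-1}\pi_n)^{1/2}\big\}.
\]
Conditions C1 and C2 are stated in the Appendix. In the first three theorems $n\ge n_0$. The positive constants $c$, $C$ and $n_0$ depend only on $p,q,A$ and, in Theorem \ref{upper}, on the moment bound $B$ of C2.

\begin{thm}\label{upper}
Under \textup{C1} and \textup{C2}, the predictor computed from $n$ observations satisfies
\[
\sup_{m\in\M}R(\hat m,m)\le C\big(r_n+n^{-2/3}\log^3n\big).
\]
\end{thm}

\begin{thm}\label{lower}
Under \textup{C1}, for any law of $\varepsilon$ given $X$, every predictor $m_n$ based on $n$ observations satisfies
\[
\sup_{m\in\M}R(m_n,m)\ge c\,r_n .
\]
This remains true if the laws of $X$ and $\varepsilon$ are known and $m$ is known to have the form $1+(\theta_0+x^\top\theta)_+^3$.
\end{thm}

Since $\pi_n\ge 2/(n+1)$, the two bounds match for every log-concave design when $1\le q<3/2$. In particular,
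\begin{equation}\label{headline}
\inf_{m_n}\ \sup_{m\in\mathcal M_1(A)}R(m_n,m)\asymp\pi_n^{1/2}.
\end{equation}
For larger $q$ the term $n^{-2/3}$ cannot be removed. Indeed $\ell(y,z)\ge\log^2(y/z)$, and $n^{-2/3}$ is the classical minimax rate for bounded isotonic regression with normal errors. Under lognormal errors the rate is thus determined for all $q\ge1$, with a logarithmic gap only where the second term in Theorem \ref{upper} dominates.

\begin{thm}\label{ridge}
Let $p\ge2$, let $X$ be uniform on a convex body, and let the error law be arbitrary. Suppose that $m_n(x)=\exp\{\hat g(x^\top\hat\beta)\}$, where $\hat\beta$ and the measurable function $\hat g$ depend on the data in any way. Then
\[
\sup_{m\in\M}R(m_n,m)\ge c\,n^{1/q-1}.
\]
In particular, no such predictor is uniformly consistent when $q=1$.
\end{thm}

Under squared error, projecting a predictor onto the model loses only a constant factor. That argument fails for $\ell$, which satisfies no triangle inequality, even up to a constant. Theorem \ref{ridge} covers the fitted values of \cite{WCW} and those of least squares. It is a worst-case statement and does not conflict with asymptotics for a fixed link.

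The last theorem allows the dimension to grow.

\begin{thm}\label{gauss}
Let $X\sim N(0,I_p)$. For any error law, all $p\ge1$ and $n\ge2$, and every predictor $m_n$,
\[
\sup_{m\in\mathcal M_1(A)}R(m_n,m)\ge c_A\exp\Big(-\frac{2\log^2n}{p}\Big)-\frac1{2n},
\]
where $c_A>0$ depends only on $A$.
\end{thm}

\section{Examples}

By Efron's identity \cite{Efron}, $(n+1)\pi_n$ is the expected number of vertices of the convex hull of $n+1$ covariates. Its order is known for normal laws \cite{Raynaud} and for uniform laws on polytopes and balls \cite{BL}. A known index corresponds to $p=1$. Table \ref{rates} lists the resulting rates.

\begin{table}[h]
\centering\small
\caption{Minimax excess relative error over $\mathcal M_1(A)$, for fixed $p$.}\label{rates}
\begin{tabular}{lcc}\toprule
Design & Order of $\pi_n$ & Minimax rate\\\midrule
Known index & $n^{-1}$ & $n^{-1/2}$\\
Normal & $n^{-1}(\log n)^{(p-1)/2}$ & $n^{-1/2}(\log n)^{(p-1)/4}$\\
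Uniform on a polytope & $n^{-1}(\log n)^{p-1}$ & $n^{-1/2}(\log n)^{(p-1)/2}$\\
Uniform on a ball & $n^{-2/(p+1)}$ & $n^{-1/(p+1)}$\\\bottomrule
\end{tabular}
\end{table}

The effects persist for $q>1$. On a ball with $p\ge2$ and $q<3$, the exact rate is
\[
n^{(1/q-1)/2-1/(p+1)}\quad\text{if }q\le\frac{p+1}{p-1},\qquad n^{1/q-1}\quad\text{otherwise}.
\]
Both are polynomially slower than the rate for a known index. On a polytope with $p\ge2$, predictors of single index form are polynomially suboptimal for every $q<3$. For normal covariates and $q=1$, Theorem \ref{gauss} shows that a small constant risk needs $\exp(c\sqrt p)$ observations.

The asymmetry of (\ref{class}) cannot simply be dropped. Under the symmetric condition $E\,m(X)\,E\,m(X)^{-1}\le A$ alone, no predictor is uniformly consistent. To see this, let $J$ be a halfspace of probability $t$, and compare $m=1+(A-1)t^{-1}\ind_J$ with $1/m$. The two samples coincide with probability at least $1-nt$, and $\ell(a,z)+\ell(1/a,z)\ge2a-4$. Letting $t\to0$ shows that the maximal risk is at least $A-1$.

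\section{Conclusion}

When the regression function has unbounded range, the attainable relative error in a monotone single index model depends on how often one must extrapolate. The dimension therefore re-enters the rate, and an optimal predictor must in general leave the model. The proposed procedure adapts to the design and the error law. It uses $q$ and $A$, and we have not optimized the number of error moments or the logarithmic factor in the isotonic term.

\section*{Appendix}
\setcounter{equation}{0}
\renewcommand\theequation{A.\arabic{equation}}

We use the following conditions.
\begin{itemize}
\item[C1] The law $P$ of $X$ has a log-concave density $f=e^{-\varphi}$ on $\mathbb R^p$.
\item[C2] (i) $E(\log\varepsilon\mid X)=0$ and $E(\varepsilon-\varepsilon^{-1}\mid X)=0$.

(ii) $E(\varepsilon^{90}+\varepsilon^{-90}\mid X)\le B$.
\end{itemize}
The centring conditions in C2(i) are those of \cite{WCW}. The second is used only to interpret $R$ as an excess risk. The design and all three error laws simulated in \cite{WCW} satisfy C1 and C2.

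The symbols $\lesssim$ and $\asymp$ hide constants of the kind described in Section 2.2, which may also depend on $\eta$ where it appears. We take $n$ large. Halfspaces may be open, closed, empty or all of $\mathbb R^p$, and $|S|$ denotes the volume of $S$. The depth
\[
D(x)=\inf\{P(J):J\text{ is a halfspace containing }x\}
\]
is continuous and quasi-concave, and it vanishes at infinity. Put $w(t)=P(D\le t)$ and $w_n=w(1/n)$. Clearly $w(t)\ge t$ for $t\le1$.

Take $\varphi$ lower semicontinuous. For $x$ in the interior of the support, let
\[
M_x=\{z:\varphi(x+z)\le\varphi(x)+1,\ \varphi(x-z)\le\varphi(x)+1\}.
\]
This symmetric convex body is the unit ball of a norm $\|\cdot\|_x$. We say that $y$ is \emph{near} $x$ if $\|y-x\|_x\le1/8$. The first two lemmas and the relation $\pi_n\asymp w_n$ belong to the theory developed in \cite{BL,P1,P2,GP}. We prove them in the form needed here.

\begin{lem}\label{local}
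Assume \textup{C1}.

\textup{(i)} If $y$ is near $x$, then $f(y)\asymp f(x)$, and the norms $\|\cdot\|_x$ and $\|\cdot\|_y$ agree within a factor $2$.

\textup{(ii)} There is a halfspace $J_x\supset x+M_x$ with $P(J_x)\asymp D(x)\asymp f(x)|M_x|$.

Consequently, if $y$ is near $x$, their depths agree within a factor $\Gamma=\Gamma(p)$.
\end{lem}

\begin{proof}
Convexity gives $\varphi(x+z)\ge\varphi(x)-\|z\|_x$ for all $z$, and $\varphi(x+z)\le\varphi(x)+\|z\|_x$ for $z\in M_x$. If $\|y-x\|_x\le1/4$ and $\|z\|_x\le1/2$, then $\varphi(y\pm z)\le\varphi(x)+3/4\le\varphi(y)+1$. Thus $\|\cdot\|_y\le2\|\cdot\|_x$. If $y$ is near $x$, the same argument applies with $x$ and $y$ exchanged, proving (i).

Every halfspace containing $x$ contains half of $x+M_x$, so $D(x)\ge f(x)|M_x|/(2e)$. Let $\Lambda=\{z:\varphi(x+z)\le\varphi(x)+1\}$. Among linear functionals that are at most $1$ on $\Lambda$, choose $p$ with the largest absolute determinant, and use them as coordinates $z_1,\dots,z_p$. By Cramer's rule every such functional has coefficients in $[-1,1]$. Hence
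\[
\Big\{\sum_j|z_j|\le1\Big\}\subset M_x\subset[-1,1]^p .
\]
Put $J_x=x+\{\sum_jz_j\ge-p\}$ and $a=\max(0,z_1,\dots,z_p)$. For $x+z\in J_x$ we have $\sum_j|z_j|\le2pa+p$. If $a>1$, then $z/a$ is not interior to $\Lambda$, so $\varphi(x+z)\ge\varphi(x)+a$. If $a\le1$, then $\varphi(x+z)\ge\varphi(x)-3p$. Integration gives $P(J_x)\lesssim f(x)|M_x|$.
\end{proof}

In the lower bounds we need only that $P(J_x)\asymp D(x)$ and that $J_x$ contains the points near $x$. By (i) and a countable covering, such halfspaces can be chosen measurably in $x$.

\begin{lem}\label{growth}
Assume \textup{C1}. For $\eta>0$, $\lambda\ge1$ and $t>0$, we have $w(\lambda t)\lesssim\lambda^{1+\eta}w(t)$. There is also $t_0=t_0(p)>0$ such that $P(t/\Gamma\le D\le t)\gtrsim w(t)$ for $t\le t_0$.
\end{lem}

\begin{proof}
Place the origin at $EX$. We use the known inequalities $\varphi(0)\le\inf\varphi+p$ \cite{Fradelizi} and $D(0)\ge1/e$ \cite{LV}. Fix a unit vector $\theta$. For $x=\rho\theta$ in the interior of the support, let
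\[
T(\rho)=\int_\rho^\infty f(r\theta)r^{p-1}dr,\qquad
\tau=\sup\{r:\varphi(x+r\theta)\le\varphi(x)+1\}.
\]
By convexity, $\tau$ is nonincreasing in $\rho$. For $t<1/e$, the set $\{D\le t\}$ meets the ray in a half-line starting at a point $\rho\theta$ of depth $t$. Integrating the corresponding $T(\rho)$ over $\theta$ gives $w(t)$.

If $\tau>\rho$, then $\varphi(2x)\le\varphi(x)+1$, and so $\varphi(2x)\le\varphi(0)+2$. Then $f\gtrsim f(0)$ on $x+M_0/2$, which gives $D(x)\gtrsim D(0)$. We can therefore choose $t_0<1/e$ so that $D(x)\le t_0$ implies $\tau\le\rho$. Consider such a point $x$.

Since $\varphi(x-r\theta)\le\varphi(x)+pr/\rho$ for $0\le r\le\rho$, we have $1/\tau\le\|\theta\|_x\le p/\tau$. It follows that $f(x+r\theta)\lesssim f(x)e^{-r/\tau}$ for $r\ge0$. Let $a(x)$ be the $(p-1)$-dimensional volume of the projection of $M_x$ along $\theta$, with $a=1$ if $p=1$. The volume of a symmetric convex body is comparable to the length of a central chord times the volume of the projection along it. Thus
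\begin{equation}\label{radial}
T(\rho)\asymp f(x)\rho^{p-1}\tau,\quad
T(\rho+r)\lesssim T(\rho)e^{-r/(2\tau)},\quad
D(x)\asymp \frac{T(\rho)a(x)}{\rho^{p-1}}.
\end{equation}
The points $x+r\theta$ with $0\le r\le\tau/(8p)$ are near $x$ and carry a fixed fraction of $T(\rho)$. This proves the second assertion.

For $\lambda\ge2$, let $x'=\rho'\theta$ satisfy $T(\rho')=T(\rho)/\lambda$. By (\ref{radial}), $\rho'\lesssim\rho\log\lambda$. Since $\tau$ is nonincreasing, (\ref{radial}) also gives $\varphi(x')\le\varphi(x)+C\log\lambda$. For $z\in M_{x'}$, the points $x\pm(\rho/\rho')z$ lie on the segments from $0$ to $x'\pm z$, so $\varphi\le\varphi(x)+C\log\lambda$ at these points. Hence $M_{x'}\subset C(\log\lambda)^2M_x$, and
\begin{equation}\label{decay}
D(x')\le C\lambda^{-1}(\log\lambda)^{2p}D(x).
\end{equation}
Integration over $\theta$ gives $w(C\lambda^{-1}(\log\lambda)^{2p}t)\ge w(t)/\lambda$ for $t\le t_0$. Together with $w(t_0)\ge t_0$, this proves the first assertion.
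\end{proof}

Call an observation \emph{regular} if $1/B\le\varepsilon_i\le B$. By C2(ii), this has conditional probability at least $1/2$ given $X_i$. For a halfspace $J$ and a sample of size $n$, let $F_J(x)$ be the event that $x$ is outside the convex hull of the regular $X_i$ with $\ind_J(X_i)=\ind_J(x)$.

\begin{lem}\label{hull}
Assume \textup{C1} and \textup{C2}. If $P(J)\le\lambda/n$ with $\lambda\ge1$, then for every $\eta>0$,
\[
\int\Pr\{F_J(x)\}^{1/2}\,dP(x)\lesssim\lambda^\eta w_n .
\]
Under \textup{C1} alone, $\pi_n\asymp w_n$.
\end{lem}

\begin{proof}
Let $d(x)$ be the $\|\cdot\|_x$-distance from $x$ to $\partial J$, truncated at $1$. Intersect $x+M_x$ with the slab centred at $x$, parallel to $\partial J$, of half-width $d(x)$. The intersection has volume at least $d(x)|M_x|$. By John's theorem it contains an affine cross-polytope of comparable volume centred at $x$. If each of its $2^p$ open orthants contains a regular point, $F_J(x)$ fails. Hence
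\[
\Pr\{F_J(x)\}^{1/2}\lesssim\exp\{-cn\,d(x)D(x)\}.
\]
By Lemma \ref{growth}, the sets $\{D\le1/n\}$ and $\{d>1/16\}$ contribute at most $Cw_n$ to the integral.

For $\delta\le1/16$ we claim that
\begin{equation}\label{strip}
P(d\le\delta,\ D\le t)\lesssim\delta\min\{w(\Gamma t),P(J)\}.
\end{equation}
Consider the pairs $(x,y)$ with $d(x)\le\delta$, $D(x)\le t$, $y$ near $x$ and $y\in J$. For fixed $x$, the points $y$ fill a translate of the interior of $M_x/32$. For fixed $y$, the points $x$ lie in $y+M_y$ and within $\|\cdot\|_y$-distance $2\delta$ of $\partial J$, so their volume is at most $C\delta|M_y|$. Also $D(y)\le\Gamma t$. Integrating $f(x)/|M_x|\asymp f(y)/|M_y|$ over the pairs proves (\ref{strip}).

By (\ref{strip}) and Lemma \ref{growth}, the set $\{d\le1/16,\ 2^{j-1}<nD\le2^j\}$ contributes at most
\[
C2^{-j}\min\{2^{j(1+\eta)}w_n,\lambda/n\}\le Cw_n\min(2^{j\eta},\lambda2^{-j}).
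\]
Summing over $j\ge1$ proves the first assertion. Taking $J$ empty and $\varepsilon=1$ gives $\pi_n\lesssim w_n$. Conversely, $\pi_n\ge(1-1/n)^nw_n$.
\end{proof}

The next two lemmas assume C1, C2 and the normalization
\begin{equation}\label{norm}
1\le q\le3,\qquad m\ge1,\qquad \{E\,m(X)^q\}^{1/q}\le e^2A^2 .
\end{equation}
Then $s\le\nu^{1/10}$ and $P(m\ge y)\lesssim(\nu/y)^q/n$. Write $m_*=\min(m,\nu)$. Functions inside expectations are evaluated at the new covariate $X$ unless an argument is shown.

\begin{lem}\label{first}
There is an event $G$, determined by $I_2$ and $X$, such that
\[
\Pr(G)\lesssim1/n,\qquad E\{\ell(m_*,\check m)\ind_{G^c}\}\lesssim n^{-2/3}\log^3n .
\]
\end{lem}

\begin{proof}
Add the new pair $(X,Y)$ to $I_2$. Outside an event of probability $O(n^{-2})$, all $n+1$ errors lie in $(1/s,s)$. Then the two groups in the definition of $l_j$ have $m(X_i)>s^j$ and $m(X_i)<s^j$ respectively, so they are strictly separable. By the Kuhn--Tucker conditions and Carath\'eodory's theorem, the least norm solution is determined by at most $p+1$ constraints. Deleting any other observation leaves it unchanged. By exchangeability, the new pair violates its constraint for some $l_j$ with probability $O(1/n)$.

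Thus, outside an event of probability $O(1/n)$, we have $l_j(X)>0$ whenever $m(X)\ge s^{j+2}$, and $l_j(X)<0$ whenever $m(X)\le s^{j-2}$. Therefore
\[
G=\big\{\min(m(X),n)\notin[\bar m(X)/s^3,\ \bar m(X)s^3]\big\}
\]
has probability $O(1/n)$. Off $G$, the value $\check m$ lies between $m_*$ and $[\tilde m]_1^\nu$, and within a factor $s^6=n^{1/5}$ of $m_*$.

The family $\mathcal S$ has finite VC dimension and picks out at most $n^C$ subsets of the sample. By Bernstein's inequality, $m$ satisfies (\ref{multi}) with probability at least $1-n^{-3}$. By the relative deviation inequality for VC classes \cite[Theorem 5.1]{BBL}, with the same probability $nP(S)\le2N(S)+C\log n$ for all $S\in\mathcal S$. Suppose that both events hold.

For $S=\{\log\tilde m\le y,\ \log m\ge y+\delta\}$, subtracting the constraints for $m$ and $\tilde m$ gives $N(S)\le4\delta^{-2}\log^3n$. The same holds with $m$ and $\tilde m$ exchanged. Let $\Delta=\log([\tilde m]_1^\nu/m_*)$. A union over $y\in\delta\mathbb Z\cap[0,\log\nu]$ yields
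\[
P(|\Delta|>2\delta)\lesssim\frac{\log^4n}{n\delta^3},\qquad0<\delta\le1 .
\]
Hence $\int\min(\Delta^2,4)\,dP\lesssim(n^{-1}\log^4n)^{2/3}$. Off $G$ we have $\ell(m_*,\check m)\lesssim\min(\Delta^2,4)+n^{1/5}\ind\{|\Delta|>2\}$, which completes the proof.
\end{proof}

\begin{lem}\label{second}
Let $V=\max(1,m_*/\hat U)$. Then $\sup_xE\,V(x)^4\lesssim1$ and $E(V^2W)\lesssim\nu w_n$.
\end{lem}

\begin{proof}
Any set of points whose convex hull contains $x$ includes a point with $m(X_i)\ge m(x)$. Hence
\[
\{m_*(x)/U(x)\}^{3q}\le\sum_{i\in I_3}\varepsilon_i^{-3q}\,\ind\{m(X_i)\ge m_*(x)\}.
\]
The right side has mean at most $C\{\nu/m_*(x)\}^q$. Since $V^4\le1+(m_*/\nu)(m_*/U)^3$, Jensen's inequality gives the first assertion.

Let $y_j=\nu2^{-j}$, and let $F_j(x)$ be the event of Lemma \ref{hull} for the sample $I_3$ and the halfspace $\{m>y_j\}$. We claim that
\begin{equation}\label{Wbound}
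W(x)\lesssim\nu\,\ind\{m(x)>\nu\}+\nu\sum_{j\ge0}2^{-3j/4}\,\ind_{F_j(x)} .
\end{equation}
It suffices to consider $W(x)>0$ and $y_{k+1}<m(x)\le y_k$. If $j\le k$ and $F_j(x)$ fails, then $U(x)\le By_j$, so $\hat U(x)\lesssim\nu2^{-3j/4}$. If some $F_j(x)$ with $j\le k+1$ occurs, the smallest such $j$ therefore gives (\ref{Wbound}). If none occurs, then $U(x)\le By_k$ and $L(x)\ge y_{k+1}/B$. This gives $\hat U(x)/\hat L(x)\lesssim\nu^{1/4}s\le\nu^{7/20}$, which contradicts $W(x)>0$ for large $n$.

By the Cauchy--Schwarz inequality, $E\{V(x)^2\ind_{F_j(x)}\}\lesssim\Pr\{F_j(x)\}^{1/2}$. Apply Lemma \ref{hull} with $\lambda\asymp2^{jq}$ and $\eta=1/6$. Then
\[
E(V^2W)\lesssim\nu/n+\nu w_n\sum_{j\ge0}2^{-3j/4+jq/6}\lesssim\nu w_n.\qedhere
\]
\end{proof}

The last lemma is common to the three lower bounds.

\begin{lem}\label{spike}
Let $\zeta\ge0$ be a random function, independent of the covariates and errors, with $1+\zeta\in\M$ and $P(\zeta>0)\le\gamma\le1/(2n)$. Define
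\[
\Psi(x)=E_\zeta\,\zeta(x),\qquad
\Psi_n(x)=E_\zeta\big[\zeta(x)\ind\{\zeta(X_1)=\dots=\zeta(X_n)=0\}\big].
\]
Then $\Psi_n\le\Psi$ and $E\Psi_n\ge(1-n\gamma)\Psi$. With $E_1$ denoting expectation under $m=1$, every predictor satisfies
\begin{align}
2\sup_{m\in\M}R(m_n,m)&\ge E_1\int\Big\{\ell(1,m_n)+\frac{\Psi_n}{m_n}\Big\}dP-2\gamma\label{low1}\\
&\ge\int\big(\sqrt{1+\Psi}-1\big)\,dP-2\gamma.\label{low2}
\end{align}
\end{lem}

\begin{proof}
The bounds on $\Psi_n$ are immediate. Generate the samples under $1$ and under $1+\zeta$ from the same covariates and errors. They coincide when all $\zeta(X_i)$ vanish. Also $\ell(1+\zeta,z)\ge\zeta/z-2\,\ind\{\zeta>0\}$. Adding $R(m_n,1)$ and $E_\zeta R(m_n,1+\zeta)$ gives (\ref{low1}). The minimum of its integrand over the value of $m_n$ is $2(\sqrt{1+\Psi_n}-1)$. Where $\Psi>0$, concavity bounds this below by $2(\Psi_n/\Psi)(\sqrt{1+\Psi}-1)$. Taking expectations gives (\ref{low2}).
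\end{proof}

\noindent\textbf{Proof of Theorem \ref{upper}.}
By Lemmas \ref{growth} and \ref{hull}, $r_{\lfloor n/4\rfloor}\asymp r_n$, so we may use four parts of size $n$. We may assume $q\le3$, because the classes decrease in $q$ and $r_n\le n^{-2/3}$ at $q=3$.

Let $\mu=\inf m$. Then $0\le E\log(Y/\mu)\le\log A$, and $\log(Y/\mu)$ has a bounded exponential moment. By Bernstein's inequality, $\mu/(e^2A)\le m_0\le\mu$ outside an event of probability $2e^{-cn}$. The final prediction always lies in $[m_0,\nu m_0]$, and $E(m_0/\mu)^{\pm2}\lesssim1$ by Jensen's inequality. By the Cauchy--Schwarz inequality, the exceptional event contributes an exponentially small amount to the risk. Conditionally on $I_1$, we may therefore assume (\ref{norm}).

Let $\mathcal E$ be the event that all errors in $I_3$ lie in $(1/s,s)$. Its complement has probability at most $Bn^{-2}$. Since the loss is at most $m+\nu$, the complement contributes $O(1/n)$. On $\mathcal E$, monotonicity gives $U\ge m/s$ and $L\le sm$, so
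\begin{equation}\label{valid}
\hat L\le m,\qquad \hat U\ge\nu^{1/4}(m_*/s)^{3/4}\ge m_*/s .
\end{equation}
We claim that on $\mathcal E$,
\begin{equation}\label{point}
\ell(m_*,\hat m)\le\min\{\ell(m_*,\check m),HV\}+\frac{VW}{H}\ind\{H<\nu\}.
\end{equation}
Recall that $\nu^{1/2}\le H\le\nu$ and $\ell(y,z)\le\max(y/z,z/y)$.

Suppose first that $\hat m>m_*$, so that $m=m_*$. If $\hat m=\min(\check m,H\hat L)$, the loss is at most $\ell(m_*,\check m)$ and at most $H$. Otherwise $\hat m=\hat U/H>m\ge\hat L$. Then $H<\nu$ and $W=\hat U$, and the loss is at most $W/H$.

Suppose next that $\hat m<m_*$. If $\check m\le\hat m$, the loss is at most $\ell(m_*,\check m)$ and at most $m_*/\hat m\le HV$. Otherwise $H\hat L\le\hat m<m_*$. Then $H<\nu$, and (\ref{valid}) gives $\hat U>\nu^{1/2}\hat L/s\ge\nu^{2/5}\hat L$. So $W=\hat U$, and the loss is at most $m_*/H\le VW/H$. This proves (\ref{point}).

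Where $m>\nu$, we use instead $\ell(m,\hat m)\le m/\hat m\le(m/\nu)HV$. With Lemma \ref{first}, we obtain
\begin{multline}\label{split}
R(\hat m,m)\lesssim n^{-2/3}\log^3n
+E\Big[HV\Big(\ind_G+\frac m\nu\ind\{m>\nu\}\Big)\Big]\\
+E\Big[\frac{VW}{H}\ind\{H<\nu\}\ind_{\mathcal E}\Big].
\end{multline}

By Lemma \ref{second}, $EH^2\lesssim\min(\nu^2,n\nu w_n)\asymp(nr_n)^2$. Thus $E\{HV(x)\}\lesssim nr_n$ for every $x$. Given $X$, the event $G$ is independent of $HV$. Moreover $\Pr(G)\lesssim1/n$ and $E[(m/\nu)\ind\{m>\nu\}]\le E(m/\nu)^q\lesssim1/n$. The second term in (\ref{split}) is therefore $O(r_n)$.

For the last term, put $Z=W(X)+\sum_{i\in I_4}W(X_i)$. On $\{H<\nu\}$ we have $Z\le H^2<\nu^2$. The $n+1$ summands of $Z$ are exchangeable, so
\[
E\big[WH^{-2}\ind\{H<\nu\}\big]\le1/n,\qquad E\big[W\ind\{H<\nu\}\big]\le\nu^2/n .
\]
On $\mathcal E$, (\ref{valid}) shows that $V>1$ forces $m>\nu/s^3$. The latter event has probability at most $Cs^9/n\le C\nu/n$. Since $W\le\nu$ and $E\,V(x)^2\lesssim1$, we get $E[V^2W\ind\{V>1\}\ind_{\mathcal E}]\lesssim\nu^2/n$. Combining these bounds with Lemma \ref{second} gives
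\[
E\big[V^2W\ind\{H<\nu\}\ind_{\mathcal E}\big]\lesssim\min(\nu^2/n,\nu w_n)\asymp nr_n^2 .
\]
By the Cauchy--Schwarz inequality, the last term in (\ref{split}) is $O(r_n)$. \qed

\medskip
\noindent\textbf{Proof of Theorem \ref{lower}.}
Let $t=c/n$, with $c$ so small that $P(J_x)\le1/(4n)$ whenever $D(x)\le\Gamma t$. Draw $\xi$ from $P$ conditioned on $\{D\le\Gamma t\}$. Take parallel halfspaces $J_\xi\subset J'\subset J$ with $P(J')=1/(4n)$ and $P(J)=1/(2n)$. Let $l$ be the affine function equal to $0$ on $\partial J$ and to $1$ on $\partial J'$.

The survival function of $l(X)$ is log-concave, so $P(l>j)\le2^{-j}/(2n)$ for $j\ge1$. Hence $E\,l(X)_+^{3q}\lesssim1/n$. For a small constant $c'$, the function $\zeta=c'n^{1/q}l_+^3$ satisfies the assumptions of Lemma \ref{spike} with $\gamma=1/(2n)$. Both $1$ and $1+\zeta$ have the stated parametric form.

Suppose that $t/\Gamma\le D(y)\le t$. By Lemma \ref{local}, every $x\in y+M_y/16$ has $D(x)\le\Gamma t$ and $y\in J_x$. These points $x$ have probability at least a constant times $1/n$. Hence $\Psi(y)\gtrsim n^{1/q-1}/w_n$. By Lemma \ref{growth}, such points $y$ have probability at least a constant times $w_n$. Since $\sqrt{1+u}-1\asymp\min(u,\sqrt u)$,
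\[
\int\big(\sqrt{1+\Psi}-1\big)\,dP\gtrsim\min\{n^{1/q-1},(n^{1/q-1}w_n)^{1/2}\}\asymp r_n .
\]
Finally $r_n\gtrsim n^{1/(2q)-1}$, so the term $2\gamma=1/n$ in (\ref{low2}) is negligible. \qed

\medskip
\noindent\textbf{Proof of Theorem \ref{ridge}.}
After an affine map, the convex body $K$ has centroid $0$ and lies between the centred balls of radii $1$ and $p$ \cite[Theorem 4.1]{KLS}. Let $h(x)=1-\inf\{a>0:x\in aK\}$. The body $M_x$ contains the centred ball of radius $h(x)$. Since $h$ is concave and nonnegative on $K$, we have $h(y)\asymp h(x)$ for $y$ near $x$.

Let $t=\kappa/n$ for a small constant $\kappa$, on which the constants below do not depend. Define
\[
dQ=dP/h,\qquad \Sigma_k=\{t\Gamma^{-k}\le D\le t\Gamma^k\},\quad k=1,2 .
\]
On each ray from $0$ we have $T(\rho)\asymp h(\rho\theta)$. By (\ref{decay}), $h$ varies by a bounded factor on the part of the ray in $\Sigma_2$. That part has length at most a constant times the largest value of $h$ on it. Hence $Q(\Sigma_2)\lesssim1$.

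Draw $\xi$ from $Q$ normalized on $\Sigma_2$, and put $\zeta=(A-1)P(J_\xi)^{-1/q}\ind_{J_\xi}$. Lemma \ref{spike} applies with $\gamma\asymp t$. For $y\in\Sigma_1$, the set $y+M_y/16$ lies in $\Sigma_2$ and has $Q$-measure at least $ct/h(y)$. As in the preceding proof,
\begin{equation}\label{shell}
\Psi(y)\gtrsim t^{1-1/q}/h(y),\qquad y\in\Sigma_1 .
\end{equation}

Fix a unit vector $b$ and $|u|\le1/2$. Every ray from $ub$ within the hyperplane $\{x^\top b=u\}$ meets a point $y$ of depth $t$. This point is at distance at least $1/4$ from $ub$, because $D\gtrsim1$ on the centred ball of radius $3/4$. The next segment of the ray, of length $h(y)/8$, consists of points near $y$ and so lies in $\Sigma_1$. As $p\ge2$, polar coordinates show that the integral of $\ind_{\Sigma_1}/h$ over the hyperplane is bounded below. Thus the images of both $P$ and $Q|_{\Sigma_1}$ under $x\mapsto x^\top b$ have densities bounded below on $[-1/2,1/2]$.

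Any positive function of $x^\top b$ is either at least $2$ on half of this interval or less than $2$ on half of it. Hence, for every realization of the data,
\[
\int\ell(1,m_n)\,dP+\int_{\Sigma_1}\min(1,1/m_n)\,dQ\ge c_1>0 .
\]
Combining this with (\ref{low1}) and (\ref{shell}) gives
\[
2\sup_mR(m_n,m)\ge c\,t^{1-1/q}\Big\{c_1-E\int_{\Sigma_1}\Big(1-\frac{\Psi_n}{\Psi}\Big)dQ\Big\}-Ct .
\]
The expectation is at most $n\gamma Q(\Sigma_1)\lesssim\kappa$. Taking $\kappa$ small completes the proof. \qed

\medskip
\noindent\textbf{Proof of Theorem \ref{gauss}.}
Let $\theta$ be uniform on the unit sphere, let $a=(2\log n)^{1/2}$, and put
\[
\zeta(x)=(A-1)\exp(a\,x^\top\theta-a^2/2)\,\ind\{x^\top\theta\ge a\}.
\]
Then $P(\zeta>0)\le1/(2n)$ and $\int\zeta\,dP=\int\Psi\,dP=(A-1)/2$. With $\theta'$ an independent copy of $\theta$,
\[
\int\Psi^2dP\le(A-1)^2E\exp(a^2\theta^\top\theta')\le(A-1)^2\exp\{a^4/(2p)\}.
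\]
The Paley--Zygmund inequality gives $P\{\Psi\ge(A-1)/4\}\ge\frac1{16}\exp(-2p^{-1}\log^2n)$. Now apply (\ref{low2}). \qed

\end{document}
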